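# PAVE: Price-Adaptive Verification and Execution for LLM Task Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A system that divides a query among several LLMs learns which executor to trust only by paying to verify outputs. Zhang et al. (2026) proved that their policy JOVE has quality-learning regret $O(d^{5/6}T^{2/3}\log^{5/6}T)$ over $T$ queries with $d$-dimensional features, given a ceiling on the verification price. We show how the optimal regret depends on the entire sequence of prices and graph sizes. Let $P_T$ sum, over queries, the average square root of the node prices, and let $Q_T$ sum the reciprocal graph sizes. With $K$ executors per node, our policy PAVE has regret
$$O\big(D^{1/3}P_T^{2/3}+\sqrt{DQ_T}\big),\qquad D\asymp d\sqrt{\min\{K,d\}\log K}\,\log T,$$
plus a start-up term. It needs no price ceiling and uses concave programs with JOVE's allocation MILP as a linear oracle. For long horizons and $K\le e^d$, we prove a lower bound that matches within a factor $O(\log^{1/4}\min\{K,d\})$ for every sequence of graph sizes and every sequence of prices up to $T^{1/4}$.

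## 1 Introduction

Task-graph inference splits a query into dependent subtasks and assigns an executor LLM to each. Correctness labels must be bought from a verifier, and their price varies. It can be zero while the budget is slack, it rises after overspending, and it differs between nodes.

Earlier guarantees cover three parts of this problem. (1) JOVE handles task graphs, but its bound charges every label at the highest possible price and has no accompanying lower bound (Zhang et al., 2026). (2) Costly-observation bandits explain the exponent $2/3$ at a fixed price (Seldin et al., 2014; Tucker et al., 2023). (3) With one node and free feedback, Jin (2026) found the optimal dependence on $d$ and $K$ up to logarithms, using an exponential-time algorithm. **Our question is:** for a given sequence of graph sizes and prices, what is the smallest achievable regret, and can one policy attain it without knowing the sequence?

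**Challenges and our design.** (1) The first challenge is spreading verification across unequal prices. We give each node its own accuracy target and tune one global weight online. (2) The second is that features may depend on past labels, so the estimation error can align with one candidate in each set. Confidence ellipsoids pay an extra factor of $d$ in sample size to rule this out. We instead store each candidate set and use later labels to test the predictions made on it. The part of a test that labels have measured is removed, which keeps the estimation problem concave.

Our contributions are:

- **Price-adaptive regret.** We prove a high-probability bound in terms of the realized prices and graph sizes (Theorem 3.2).
- **A sharper rate under JOVE's assumptions.** At price ceiling $c_v$, the leading term is at most of order $(c_vd\log T)^{1/3}(K\log K)^{1/6}T^{2/3}$, with no polynomial dependence on graph size.
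- **A lower bound for each price sequence.** It holds even when the prices and graphs are announced in advance (Theorem 3.3).

## 2 Related Work

**Paid feedback.** Tucker et al. (2023) prove a lower bound of order $c^{1/3}T^{2/3}$ at price $c$ and match this dependence. Schur et al. (2026) treat action-dependent prices through a cost-adjusted information gain. Buying data with probability proportional to $c^{-1/2}$ appears in Abernethy et al. (2015) for online learning. We obtain nearly matching bounds for node-dependent prices, combinatorial allocations and adaptive features.

**Adaptive features.** The effective dimension $d\sqrt K$ for $K\le d$ is due to Jin (2026). For one node and a constant price, our polynomial exponents are those suggested by running his algorithm on a random subsample of queries. Our lower bound borrows his planted Gaussian action, and it gains a logarithm by passing through many scales, as in Li et al. (2019). We add a damping matrix that controls information bought at unequal prices.

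**Estimation and exploration.** We use the log-determinant barrier of Foster et al. (2020). Our estimator draws on optimistic estimation objectives (Zhang, 2022), predictable decorrelating weights (Deshpande et al., 2018) and second-order penalties for exponential weights (Steinhardt and Liang, 2014).

## 3 Method

Section 3.1 states the model. Sections 3.2 and 3.3 describe the allocation rule and the estimator, and Section 3.4 gives the guarantees.

### 3.1 Problem formulation

Query $t$ has a node set $\mathcal N_t$ of size $n_t\in[1,n_{\max}]$. We regard these sets as disjoint and write $w_j=1/n_t$ for $j\in\mathcal N_t$. Node $j$ has a set $\mathcal A_j$ of at most $K$ executors, where $K\ge2$. Executor $a$ has a feature $\phi_j(a)\in\mathbb R^d$ and an unknown quality $\bar y_j(a)$.

**Decisions.** The policy sees the features, a nonempty set of feasible allocations $\mathbf a=(a^j)_{j\in\mathcal N_t}$, their execution charges $f_t(\mathbf a)$, and verification prices $c_j\ge0$. It chooses an allocation and indicators $h^j\in\{0,1\}$. It then receives a label $\widehat Y_j\in\{0,1\}$ for each node with $h^j=1$.

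In JOVE, feasibility is the estimated deadline constraint. The charges and prices are the estimated execution and verification costs multiplied by the budget price $\lambda_t$. We allow all the inputs of a query to depend on the past and on the unknown qualities.

### 3.2 Price-adaptive allocation

Let $L$ and $S$ be the norm bounds in Assumption 3.1 below, and fix $\delta\in(0,1)$. Define
$$\rho=\min\{K,d\},\quad H=\log(2K),\quad \kappa=\sqrt{\rho H},\quad \alpha=\sqrt{\rho/H},\quad N=n_{\max}T,$$
$$\ell=\log\frac{4T^2(d+N)(1+L^2S^2)}{\delta},\qquad D=d\kappa\ell .$$

**Verification weight.** The policy tracks
$$P_t=\sum_{t'\le t}\frac1{n_{t'}}\sum_{j\in\mathcal N_{t'}}\sqrt{c_j},\qquad Q_t=\sum_{t'\le t}\frac1{n_{t'}},\qquad M_t=\max_{t'\le t,\ j\in\mathcal N_{t'}}n_{t'}^2c_j .$$
Its weight $k_t$ is the smallest power of two satisfying
$$k_t\ge\max\big\{(2P_t/D)^{2/3},\ (2Q_t/D)^{1/2},\ \ell^2(1+M_t)\big\}.\tag{1}$$
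An *epoch* is a maximal run of queries with the same weight $k$. The estimator restarts in each epoch, and we number the epoch's queries from 1. Set $\omega=6k\kappa$, $\eta=1/(k\rho)$, and
$$\epsilon_j=\sqrt{\frac{c_j}{k}}+\frac{w_j}{k},\qquad q_j=\frac{w_j}{k\epsilon_j}\in(0,1],\qquad \tau_j=\frac{w_j\epsilon_j}{H},\qquad \beta_j=\frac{7w_j\epsilon_j}{\rho}.\tag{2}$$

**Scores.** Let $\mathcal X_t$ contain the feasible allocations whose charge exceeds the smallest one by at most 1. Delete executors that occur in none of them.

Let $G_0=I/S^2$, and let $G_{t-1}$ add $\phi\phi^\top$ for every feature verified earlier in the epoch. Write $u_j(a)=\|\phi_j(a)\|_{G_{t-1}^{-1}}$, where $\|x\|_A^2=x^\top Ax$. Define a bonus and a truncated feature by
$$b_j(a)=\min\{w_j,\ \omega q_ju_j(a)^2\},\qquad \psi_j(a)=\phi_j(a)\,\mathbf 1\{u_j(a)^2\le\epsilon_j/(6\kappa)\}.$$
The indicator equals 1 exactly when $\omega q_ju_j(a)^2\le w_j$. Given the estimate $\theta_t$ of Section 3.3, an allocation has score
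$$U_t(\mathbf a)=\sum_{j\in\mathcal N_t}\big[w_j\phi_j(a^j)^\top\theta_t+b_j(a^j)\big]-f_t(\mathbf a).$$

**Allocation.** For a distribution $\mu$ on $\mathcal X_t$, let $\Sigma_j(\mu)=\mathbb E_\mu[\psi_j(a^j)\psi_j(a^j)^\top]$. PAVE computes
$$\mu_t\in\arg\max_\mu\Big\{\mathbb E_\mu U_t+\sum_{j\in\mathcal N_t}\beta_j\log\det\Sigma_j(\mu)\Big\}.\tag{3}$$
Each determinant is taken on the span of $\{\psi_j(a)\}_a$, and equals 1 if that span is trivial. PAVE draws an allocation from $\mu_t$ and verifies each node independently with probability $q_j$. We write $\Sigma_j=\Sigma_j(\mu_t)$ and $A_j=q_j\Sigma_j$. A superscript $+$ denotes the pseudoinverse.

### 3.3 Online estimation with stored tests

For each node $j$, the estimator stores *tests* $v_{j,i}$, which list the vectors $\pm w_j\psi_j(a)$ for $a\in\mathcal A_j$. Each test has a *residual* $r_{j,i}$, initially $v_{j,i}$. The variable $p_j$ is a probability vector over the tests of node $j$, and $z_j(p)=\sum_ip_{j,i}v_{j,i}$.

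The estimator maintains a function $F(\theta,p)$, initially $-\frac\omega2\|\theta\|_{G_0}^2$. It is always maximized over all the $p_j$ and over those $\theta$ with $\phi^\top\theta\in[0,1]$ for every feature displayed so far in the epoch. Query $t$ is processed as follows.

1. **Predict.** After seeing the features, let $\theta_t$ be the $\theta$-part of a maximizer of $F$. Solve (3).

2. **Store.** Add to $F$ the sum over $j\in\mathcal N_t$ of
$$z_j(p)^\top(\theta-\theta_t)-\eta\|z_j(p)\|_{A_j^+}^2-\tau_j\mathrm{KL}(p_j\,\|\,\mathrm{uniform}).\tag{4}$$

3. **Act.** Draw the allocation and the verified nodes. Let $X_t$ have one column $\psi_s(a^s)$ for each verified node $s$. For every stored test, including the new ones, compute
$$(g_{s,j,i})_s=\alpha X_t^\top(G_{t-1}+\alpha X_tX_t^\top)^{-1}r_{j,i}.\tag{5}$$
Put $g_s(p)=\sum_{j,i}p_{j,i}g_{s,j,i}$ and $\pi_s(p)=\sum_{j,i}p_{j,i}g_{s,j,i}^2/\tau_j$.

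4. **Update.** Process the verified nodes $s$ one at a time, with $x_s=\phi_s(a^s)$.

   (a) Subtract $\pi_s(p)+\eta g_s(p)^2$ from $F$, and let $(\bar\theta_s,\bar p_s)$ maximize the result.

   (b) Read $\widehat Y_s$, replace each $r_{j,i}$ by $r_{j,i}-g_{s,j,i}x_s$, and add to $F$
$$\big(g_s(p)-g_s(\bar p_s)\big)(\widehat Y_s-x_s^\top\theta)-\pi_s(p)+\frac\omega2\Big[(\widehat Y_s-x_s^\top\bar\theta_s)^2-(\widehat Y_s-x_s^\top\theta)^2\Big].\tag{6}$$

**Interpretation.** The bilinear term in (4) favors parameters under which some earlier prediction was wrong. Many such terms together would make $F$ nonconcave. Update (6) gradually replaces each $v^\top\theta$ by $r^\top\theta+\sum_sg_s\widehat Y_s$, so only the residual continues to interact with $\theta$.

**Computation.** The function $F$ has at most $d+2KN$ variables and is concave on the event of Theorem 3.2. Program (3) is concave in at most $Kn_t$ marginals. Linear optimization over those marginals is JOVE's MILP with one extra linear constraint. We assume these programs are solved exactly, as Zhang et al. do for their MILP.

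### 3.4 Regret analysis

We keep the quality model of Zhang et al. and drop their bound on prices.

**Assumption 3.1 (Quality and feedback).** For a fixed $\theta^\star$ with $\|\theta^\star\|\le S$, all displayed pairs satisfy $\|\phi_j(a)\|\le L$ and $\bar y_j(a)=\phi_j(a)^\top\theta^\star\in[0,1]$. Each error $\varepsilon_j=\widehat Y_j-\bar y_j(a^j)$ has mean zero given the past, the current inputs and decisions, and the earlier labels of the same query.

**Benchmark policy.** Let $V_t(\mathbf a)=\sum_jw_j\bar y_j(a^j)-f_t(\mathbf a)$, and let $V_t^\star$ be its maximum over feasible allocations. The quality-learning regret of Zhang et al. is
$$\mathcal R_T=\sum_{t=1}^T\Big[V_t^\star-V_t(\mathbf a_t)+\sum_{j\in\mathcal N_t}h^jc_j\Big].$$

**Theorem 3.2 (Price-adaptive regret).** *Under Assumption 3.1, for any $T\ge1$, PAVE satisfies with probability at least $1-\delta$*
$$\mathcal R_T\le1400\max\Big\{D^{1/3}P_T^{2/3},\ \sqrt{DQ_T},\ \ell^2D(1+M_T)\Big\}.$$

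For the converse, define
$$\underline\kappa=\sqrt{\rho\min\{d,\log(eK/\rho)\}},\qquad \underline D=d\,\underline\kappa\log T,\qquad \mathcal B_T=\max\big\{\underline D^{1/3}P_T^{2/3},\sqrt{\underline DQ_T}\big\}.$$

**Theorem 3.3 (A lower bound for every price sequence).** *There is a universal constant $C$ with the following property. Let $d,K\ge2$, $LS\ge1$ and $T\ge(dn_{\max})^C$. Fix any task graphs with at most $n_{\max}$ nodes and any prices $c_j\in[0,T^{1/4}]$. For every policy, even one that knows these in advance, some environment with these graphs and prices satisfies Assumption 3.1 and has $\mathbb E\mathcal R_T\ge\mathcal B_T/C$.*

**Corollary 3.4 (Minimax regret).** *Suppose also that $K\le e^d$ and $LS\le T$. Up to universal constants, the minimax expected regret for the given graphs and prices lies between $\mathcal B_T$ and $\mathcal B_T\log^{1/4}\rho$. It is $\Theta(\mathcal B_T)$ if $K$ is bounded or $K\ge d^2$.*

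**Interpretation.** Estimating a node to accuracy $\epsilon$ loses about $w_j\epsilon$ in quality and costs about $w_jc_j/(k\epsilon)$ in verification. Balancing the two gives $\epsilon\approx\sqrt{c_j/k}$, which explains $P_T$. A node supplies at most one label, which explains $Q_T$. Appendix A contains the proofs.

## 4 Comparison of Guarantees

With $c_j\le c_v$ and constant label noise, the bound in Theorem 3.5 of Zhang et al. has order at least
$$\big(n_{\max}c_v+\sqrt{d\log T}\big)(n_{\max}T)^{2/3}(d\log T)^{1/3}.$$
Since $P_T\le\sqrt{c_v}\,T$, our leading term is at most of order $(c_vd\kappa\log T)^{1/3}T^{2/3}$. For a fixed executor pool, the exponent of $d$ falls from $5/6$ to the optimal $1/3$. The table shows the dependence on $T$ for fixed $d$, $K$ and $n_{\max}$.

| Prices | JOVE bound | PAVE bound |
|---|---|---|
| Positive constant | $T^{2/3}\log^{5/6}T$ | $T^{2/3}\log^{1/3}T$ (optimal) |
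| 1 on $T^{3/4}$ queries, 0 elsewhere | $T^{2/3}\log^{5/6}T$ | $\sqrt{T\log T}$ (optimal) |
| $\sqrt t$ at query $t$ | $T^{7/6}\log^{1/3}T$ | $T^{5/6}\log^{1/3}T$ |

The last row matters because the oracle budget analysis of Zhang et al. gives only $\mathbb E\lambda_t=O(\sqrt t)$.

## 5 Conclusion

The cost of learning executor quality is governed by the accumulated square roots of the prices and the accumulated reciprocal graph sizes. One policy adapts to both. For paid verification on general graphs, our bounds leave a factor of at most $O(\log^{1/4}\rho)$.

## A Appendix: Theoretical Analysis

### A.1 Concentration tools

Let $y_s$ be determined before label $s$ is read, and fix $\lambda>0$. Let $Z_t\in[0,1]$ be adapted, with conditional means $\bar Z_t$. By Ville's inequality, each of the following three bounds holds for all partial sums, except with probability $e^{-\ell}$:
$$\sum y_s\varepsilon_s\le\frac\lambda8\sum y_s^2+\frac\ell\lambda,\tag{7}$$
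$$\sum Z_t\le2\sum\bar Z_t+\ell,\qquad \sum\bar Z_t\le2\sum Z_t+2\ell.\tag{8}$$
The first uses Hoeffding's lemma. The others use $e^z\le1+2z$ and $e^{-z}\le1-z/2$ on $[0,1]$.

We also use a consequence of Lieb's theorem (Tropp, 2012, Corollary 3.3). For a fixed symmetric matrix $A$ and a random symmetric matrix $Y$,
$$\mathbb E\operatorname{tr}e^{A+Y}\le\operatorname{tr}e^{A+\log\mathbb Ee^Y}.\tag{9}$$

### A.2 Quality learning analysis

Fix one epoch. Sums below run over its queries, nodes or labels. Let $\mathbb E_t$ condition on the past and the inputs of query $t$. These determine whether the query belongs to the epoch, so all processes can be stopped when the epoch ends. By (1) and the determinant–trace inequality,
$$\sum_jw_j\epsilon_j\le kD,\qquad \epsilon_j\le\frac2{n_t\ell},\qquad n_tc_j\le k,\qquad \log\frac{\det G_t}{\det G_0}\le d\ell.\tag{10}$$

For any real array $p$, define
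$$R(p)=\sum_{j,i}p_{j,i}r_{j,i},\qquad \|p\|_*^2=\sum_j\|z_j(p)\|_{A_j^+}^2.$$
Let $G$ be $G_0$ plus the sum of $x_sx_s^\top$ over the labels read so far. Set $g_{s,j,i}=0$ if label $s$ precedes the query containing $j$.

**Lemma A.1 (Residual bound).** *For $j\in\mathcal N_t$, we always have $\sum_sg_{s,j,i}^2\le\alpha\|v_{j,i}\|_{G_{t-1}^{-1}}^2$. Except with probability $(T+1)(d+N)e^{-\ell}$, at every stage of the epoch and for every real array $p$,*
$$\sum_sg_s(p)^2\le3\|p\|_*^2,\qquad \alpha\|R(p)\|_{G^{-1}}^2\le6\|p\|_*^2.\tag{11}$$

*Proof. Step 1: Express the updates as contractions.* Let $\mathbf g$ be the vector (5) for a residual $r$, and put $r'=r-X_t\mathbf g$. With $y=(G_{t-1}+\alpha X_tX_t^\top)^{-1}r$, we have $r'=G_{t-1}y$ and $\mathbf g=\alpha X_t^\top y$. Hence
$$\|r'\|_{G_{t-1}^{-1}}^2+\|\mathbf g\|^2/\alpha=r^\top(G_{t-1}+\alpha X_tX_t^\top)^{-1}r.\tag{12}$$
Each column of $X_t$ is either $x_s$ or zero, and a zero column has coefficient zero. So $r'$ is the residual at the end of the query.

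After query $t$, represent a test $v$ of node $j$ by
$$\Pi_{j,t}v=\big(G_{t-1}^{-1/2}r,\ (g_s/\sqrt\alpha)_s\big)\in\mathbb R^{d+N},$$
with one slot per label and zeros in unused slots. The updates are linear, so $\Pi_{j,t}$ is a linear map on $\mathbb R^d$.

Query $t$ changes these representations in three stages:

- A map $\mathcal C_t$ multiplies the first block by $G_{t-1}^{-1/2}G_{t-2}^{1/2}$. It is a contraction, and we take $\mathcal C_1=I$.
- New tests enter as $(G_{t-1}^{-1/2}v,0)$.
- A map $\mathcal T_t$ replaces $r$ by $r'$ and overwrites the current slots with $\mathbf g/\sqrt\alpha$.

Put $\widehat B_t=\alpha G_{t-1}^{-1/2}X_tX_t^\top G_{t-1}^{-1/2}\oplus0$. By (12), $\mathcal T_t^\top\mathcal T_t\preceq(I+\widehat B_t)^{-1}$. Thus $\mathcal T_t$ is a contraction and
$$\mathcal T_t(I+\widehat B_t)\mathcal T_t^\top\preceq I.\tag{13}$$
The first claim follows because all the maps are contractions.

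*Step 2: Control all tests together.* Let $W_t=\alpha\sum_j\Pi_{j,t}A_j\Pi_{j,t}^\top$ and $B_t=\mathbb E_t\widehat B_t$. Since $\mathbb E_tX_tX_t^\top=\sum_{j\in\mathcal N_t}A_j$,
$$W_t=\mathcal T_t(\mathcal C_tW_{t-1}\mathcal C_t^\top+B_t)\mathcal T_t^\top.$$
By (13),
$$W_t-2I\preceq\mathcal T_t\big(\mathcal C_tW_{t-1}\mathcal C_t^\top-2I+B_t-2\widehat B_t\big)\mathcal T_t^\top.\tag{14}$$

The definition of $\psi_j$ and (10) give
$$\operatorname{tr}\widehat B_t\le\alpha\sum_{j\in\mathcal N_t}\frac{\epsilon_j}{6\kappa}\le\frac1{2\ell}.$$
As $e^{-2z}\le1-z$ on $[0,1/2]$, it follows that $\log\mathbb E_te^{-2\ell\widehat B_t}\preceq-\ell B_t$.

For a contraction $\mathcal T$ and a symmetric $A$, the ordered eigenvalues satisfy $\lambda_i(\mathcal TA\mathcal T^\top)\le\max\{\lambda_i(A),0\}$. Apply this fact to $\mathcal T_t$ in (14), then use (9), and then apply it to $\mathcal C_t$ and $W_{t-1}\succeq0$. For $\Psi_t=\operatorname{tr}e^{\ell(W_t-2I)}$, this gives
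$$\mathbb E_t\Psi_t\le\Psi_{t-1}+d+N.$$
So $\Psi_t+(T-t)(d+N)$ is a nonnegative supermartingale that starts below $(T+1)(d+N)$. Except with the stated probability, $\Psi_t\le e^\ell$ for all $t$, and hence $W_t\preceq3I$.

*Step 3: Deduce the two bounds.* Each $z_j(p)$ lies in the range of $A_j$. Cauchy–Schwarz gives $\alpha\|\sum_j\Pi_{j,t}z_j(p)\|^2\le3\|p\|_*^2$. At the end of query $t$, this reads
$$\alpha\|R(p)\|_{G_{t-1}^{-1}}^2+\sum_sg_s(p)^2\le3\|p\|_*^2.$$
At any stage of that query after storing, $R(p)$ differs from its final value by the sum of $g_s(p)x_s$ over the unread labels. Since $\widehat B_t\preceq I$, the squared $G_{t-1}^{-1}$-norm of this difference is at most $\sum_sg_s(p)^2/\alpha$. The triangle inequality and $G\succeq G_{t-1}$ give (11). ∎

The next lemma controls the prediction error over all candidates. For $j\in\mathcal N_t$, let
$$E_j=\max_{a\in\mathcal A_j}\Big\{w_j|\psi_j(a)^\top(\theta^\star-\theta_t)|-\beta_j\|\psi_j(a)\|_{\Sigma_j^+}^2-\omega q_j\|\psi_j(a)\|_{G_{t-1}^{-1}}^2\Big\}.$$

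**Lemma A.2 (Uniform prediction bound).** *On the event (11), and outside a further event of probability $2e^{-\ell}$, we have $\sum_jE_j\le11kD$.*

*Proof. Step 1: Establish concavity.* Up to an affine function and a concave quadratic in $p$, the function $F$ equals
$$-\frac\omega2\|\theta\|_G^2+\theta^\top R(p)-\eta\|p\|_*^2-\sum_j\tau_j\mathrm{KL}(p_j\,\|\,\mathrm{uniform}).$$
Since $6/(\omega\alpha)=\eta$, (11) implies, for all $\theta$ and all real arrays $p$,
$$\theta^\top R(p)\le\frac\omega4\|\theta\|_G^2+\eta\|p\|_*^2.$$
Apply this to the difference of $y=(\theta,p)$ and $\bar y=(\bar\theta,\bar p)$, where $\bar p$ is positive. We obtain
$$F(y)\le F(\bar y)+\nabla F(\bar y)^\top(y-\bar y)-\frac\omega4\|\theta-\bar\theta\|_G^2-\sum_j\tau_j\mathrm{KL}(p_j\|\bar p_j).\tag{15}$$
In particular, $F$ is concave. The entropy terms force every maximizing $p$ to be positive.

*Step 2: Bound the maximum of $F$.* Initially $\max F\le0$, and new constraints on $\theta$ cannot raise it. At $\theta_t$ and uniform $p_j$, the term (4) vanishes together with its derivatives in feasible directions. By concavity, storing tests leaves the maximum unchanged.

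Step 4(a) lowers the maximum by at least $\pi_s(\bar p_s)+\eta g_s(\bar p_s)^2$.

For Step 4(b), put $e_s=\widehat Y_s-x_s^\top\bar\theta_s\in[-1,1]$. Use (15) for the updated function, together with first-order optimality of $(\bar\theta_s,\bar p_s)$ before the update. The maximum rises by at most the supremum of
$$\Big[\omega e_sx_s^\top(\theta-\bar\theta_s)-\frac\omega4\|\theta-\bar\theta_s\|_G^2\Big]+\Big[e_sg_s(p-\bar p_s)-\pi_s(p)-\sum_j\tau_j\mathrm{KL}(p_j\|\bar p_{s,j})\Big],$$
where $G$ includes $x_sx_s^\top$.

The first bracket is at most $\omega\|x_s\|_{G^{-1}}^2$. For the second, put $y_{j,i}=e_sg_{s,j,i}/\tau_j$. The Gibbs variational formula bounds it by
$$\sum_j\tau_j\Big[\log\sum_i\bar p_{s,j,i}e^{y_{j,i}-y_{j,i}^2}-\sum_i\bar p_{s,j,i}y_{j,i}\Big]\le\pi_s(\bar p_s),$$
because $e^{y-y^2}\le1+y+y^2$ for every real $y$.

Finally, $\|x_s\|_{G^{-1}}^2$ is at most the increase in $\log\det G$ caused by label $s$. Summing over labels gives
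$$\max F\le\omega d\ell-\eta\sum_sg_s(\bar p_s)^2.\tag{16}$$

*Step 3: Evaluate $F$ at the true parameter.* Let $v_j^\star$ be the signed test that attains $E_j$, and let $p_j^\star$ be the point mass on it. This choice is determined before the labels of its query. The point $(\theta^\star,p^\star)$ is feasible. With $\Delta_s=x_s^\top(\theta^\star-\bar\theta_s)$,
$$\begin{aligned}F(\theta^\star,p^\star)\ge{}&-\frac\omega2+\sum_t\sum_{j\in\mathcal N_t}\big[v_j^{\star\top}(\theta^\star-\theta_t)-w_j\epsilon_j\big]-\eta\|p^\star\|_*^2-\sum_s\big[2\pi_s(p^\star)+\eta g_s(p^\star)^2\big]\\&+\sum_s\big(g_s(p^\star)-g_s(\bar p_s)\big)\varepsilon_s+\omega\sum_s\big(\tfrac12\Delta_s^2+\Delta_s\varepsilon_s\big).\end{aligned}$$
Apply (7) to the negatives of the two noise sums, with $\lambda=4\eta$ and $\lambda=4$. The second line is then at least
$$-\eta\sum_s\big[g_s(p^\star)^2+g_s(\bar p_s)^2\big]-\frac{\ell}{4\eta}-\frac{\omega\ell}4.$$
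The terms $g_s(\bar p_s)^2$ cancel against (16). Lemma A.1 bounds the sums of $g_s(p^\star)^2$ and $\pi_s(p^\star)$, which leaves
$$\sum_t\sum_{j\in\mathcal N_t}\Big[v_j^{\star\top}(\theta^\star-\theta_t)-7\eta\|v_j^\star\|_{A_j^+}^2-\frac{2\alpha}{\tau_j}\|v_j^\star\|_{G_{t-1}^{-1}}^2\Big]\le\sum_jw_j\epsilon_j+\omega\Big(d\ell+\frac12+\frac\ell4\Big)+\frac{k\rho\ell}4.$$
By (2), $7\eta w_j^2/q_j=\beta_j$ and $2\alpha w_j^2/\tau_j=\omega q_j/3$. So the left side is at least $\sum_jE_j$. By (10) and $\ell\ge2$, the right side is at most $11kD$. ∎

**Proof of Theorem 3.2.**

*Step 1: Bound the regret of one query.* Qualities lie in $[0,1]$. Hence $\mathcal X_t$ contains an optimal allocation $\mathbf a^\star$, and each of its allocations has gap at most 2. Every candidate satisfies
$$w_j|\phi_j(a)^\top(\theta^\star-\theta_t)|\le b_j(a)+\beta_j\|\psi_j(a)\|_{\Sigma_j^+}^2+E_j.\tag{17}$$
If $a$ is not truncated, this follows from the definition of $E_j$. Otherwise $b_j(a)=w_j$ and $E_j\ge0$, while the left side is at most $w_j$.

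Differentiating (3) toward the point mass at $\mathbf a^\star$ gives
$$U_t(\mathbf a^\star)+\sum_{j\in\mathcal N_t}\beta_j\|\psi_j(a^{\star j})\|_{\Sigma_j^+}^2\le\mathbb E_{\mu_t}U_t+\rho\sum_{j\in\mathcal N_t}\beta_j.$$
Apply (17) once at $\mathbf a^\star$ and once under $\mu_t$, where $\mathbb E_{\mu_t}\|\psi_j(a^j)\|_{\Sigma_j^+}^2\le\rho$. Also $q_jc_j\le w_j\epsilon_j$. The conditional expected regret of query $t$ is therefore at most
$$\sum_{j\in\mathcal N_t}\big[15w_j\epsilon_j+2E_j+2\,\mathbb E_tb_j(a^j)\big].\tag{18}$$

*Step 2: Sum the bonuses.* Let
$$Z_t=\sum_{j\in\mathcal N_t}h^j\min\{u_j(a^j)^2,\ \epsilon_j/(6\kappa)\}.$$
Then $\sum_j\mathbb E_tb_j(a^j)=\omega\mathbb E_tZ_t$. By (10), $Z_t\le1$, so
$$Z_t\le2\log\Big(1+\sum_jh^ju_j(a^j)^2\Big)\le2\log\frac{\det G_t}{\det G_{t-1}}.$$
By (8), the expected bonuses sum to at most $6\omega d\ell=36kD$.

*Step 3: Sum over queries and epochs.* The quantities (18) sum to at most $(15+22+72)kD=109kD$. The regret of each query lies in $[0,2k]$. By (8), the regret of the epoch is at most $218kD+2k\ell\le220kD$.

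There are at most $T$ epochs, so the total failure probability is at most
$$T\big[(T+1)(d+N)+4\big]e^{-\ell}\le\delta.$$
The epoch weights sum to at most $2k_T$, and $k_T$ is at most twice the maximum in (1). The theorem follows because $880\cdot2^{2/3}<1400$. ∎

### A.3 Lower-bound analysis

Auxiliary notation in this subsection is local. The symbol $\gtrsim$ hides universal constants, and $\delta_0=10^{-6}$.

**Lemma A.3 (Spread candidate directions).** *For $d,K\ge2$, there are integers $1\le b\le d-1$ and $m\le K$, and unit vectors $v_1,\dots,v_m\in\mathbb R^b$, such that:*

1. *$h=\log(m/b)$ lies in $[\log2,b]$, and $bh\gtrsim\underline\kappa^2$;*
2. *$v_a^\top v_{a'}\le1/2$ for $a\ne a'$;*
3. *if $0\preceq A\preceq I$ and $\operatorname{tr}A\le\delta_0b$, then fewer than $b$ indices satisfy $v_a^\top Av_a>1/64$.*

*Proof.* Take $b=\min\{d-1,\lfloor K/2\rfloor\}\ge\rho/3$ and $m=\max\{2b,\min\{K,\lfloor e^{\delta_0b/4}\rfloor\}\}$.

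If $K\le2d$, item 1 follows from $h\ge\log2$. Otherwise $b=d-1$, and it follows from
$$h\ge\max\big\{\log2,\ \min\{\log(K/d),\ \delta_0b/4-\log(2b)\}\big\}.$$

If $m=2b$, take the signed coordinate vectors. At most $128\delta_0b<b$ of them exceed the threshold in item 3.

Otherwise $2b<m\le e^{\delta_0b/4}$, so $b>10^6$. Normalize $m$ independent standard Gaussian vectors. Each Gaussian vector has squared norm below $b/2$ with probability at most $e^{-b/16}$. Each pair violates item 2 with probability at most $e^{-b/8}$.

For a matrix $X$ formed from $b$ of the Gaussian vectors, let $f(X)=\sup_A\|A^{1/2}X\|_F$, with $A$ as in item 3. This function is 1-Lipschitz, and
$$\mathbb Ef\le\sqrt{\delta_0b}\,\mathbb E\|X\|_{\rm op}\le2\sqrt{\delta_0}\,b.$$
Gaussian concentration gives $\Pr(f>3\sqrt{\delta_0}\,b)\le e^{-\delta_0b^2/2}$. Since $me^{-b/16}+m^2e^{-b/8}+m^be^{-\delta_0b^2/2}<1$, some realization avoids all these events. A violation of item 3 would give $f^2>b^2/128>9\delta_0b^2$, a contradiction. ∎

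**Proof of Theorem 3.3.** By rescaling, it suffices to treat $L=S=1$. All allocations are feasible and have zero execution charge. We take $C$ large enough that fixed powers of $d$, $n_{\max}$ and $\log T$ are absorbed by the small powers of $T$ below.

*Step 1: Divide the queries into phases.* Take the vectors of Lemma A.3, and set
$$\nu=\tfrac14\sqrt{h/b}\le\tfrac14,\qquad \mathcal I=bh,\qquad \chi^2=\frac{\nu\delta_0}{2h}.$$
Reserve one coordinate for an intercept and form $\lfloor(d-1)/b\rfloor$ blocks of $b$ coordinates. Each block is used for $\lfloor\log T/(75\nu)\rfloor$ consecutive phases. The total number $J$ of phases satisfies $J\le d\log T$ and $J\mathcal I\gtrsim\underline D$.

Choose $k>0$ to solve $P_T/\sqrt k+Q_T/k=2kJ\mathcal I$, and put $\epsilon_j=\sqrt{c_j/k}+w_j/k$. Then
$$kJ\mathcal I\gtrsim\mathcal B_T.\tag{19}$$
Since $k^2\ge T/(2n_{\max}J\mathcal I)$ and $c_j\le T^{1/4}$, we have $\epsilon_j\le T^{-1/10}$. In particular, $\sum_{j\in\mathcal N_t}\epsilon_j^2\le1/2\le\mathcal I$.

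Give node $j$ mass $w_j\epsilon_j$. The total mass is $2kJ\mathcal I$, and each query has mass at most $k\mathcal I$. We can therefore form $J$ consecutive phases, each of mass between $k\mathcal I$ and $2k\mathcal I$. Remaining queries are *neutral*, meaning that all their features equal $(2/3,0,\dots,0)$.

*Step 2: Define a Gaussian experiment.* The intercept of $\theta^\star$ is $3/4$. Its blocks are independent $N(0,T^{-1/25}I)$ vectors, and unused coordinates are zero. We ignore the norm bounds until Step 6, extending the policy arbitrarily to inputs that violate them.

Let $\vartheta$ be the current block. At the start of a phase, let $\mathcal H$ contain the policy's random seed, all earlier observations, and the earlier values of the variables $g,U,a^\star$ defined next. Inductively, $\vartheta\mid\mathcal H\sim N(\bar\vartheta,\sigma^2I)$.

Put $\xi=(\vartheta-\bar\vartheta)/\sigma$. With a fresh standard Gaussian vector $\xi'$, let
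$$g=\sqrt\nu\,\xi+\sqrt{1-\nu}\,\xi',\qquad e=\xi-\sqrt\nu\,g.$$
Given $\mathcal H$, the vectors $g\sim N(0,I)$ and $e\sim N(0,(1-\nu)I)$ are independent. Draw $a^\star$ uniformly from $[m]$. Draw a Haar orthogonal matrix $U$ conditioned on $Uv_{a^\star}=g/\|g\|$. Then $a^\star$, $U$, $\|g\|$ and $e$ are independent given $\mathcal H$.

A query is *active* if the earlier labels of the phase satisfy $\sum\epsilon_j^2<\mathcal I$. Otherwise it is neutral. Start the phase with a damping matrix $B=I$. In an active query, executor $a\in[m]$ at node $j$ has
$$x_j(a)=\frac{\chi\epsilon_j}{\sigma\sqrt{2\pi}}BUv_a$$
in the current block, intercept $\frac43(\frac12-x_j(a)^\top\bar\vartheta)$, and zeros elsewhere. Its quality is
$$\frac12+\frac{s_j(a)}{\sqrt{2\pi}},\qquad s_j(a)=\chi\epsilon_j(BUv_a)^\top(\sqrt\nu\,g+e).$$

Verifying node $j$ generates the observation $O_j=s_j(a^j)+\zeta_j$, with fresh $\zeta_j\sim N(0,1)$. The policy receives $\mathbf 1\{O_j>0\}$. Neutral nodes have $s_j=0$. After each active query, update
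$$B\leftarrow B-\frac{\chi^2}{\nu}\sum_{j\text{ verified}}\epsilon_j^2(BUv_{a^j})(BUv_{a^j})^\top.\tag{20}$$
The coefficients in this update sum to at most 1, so $B$ decreases and stays positive semidefinite. The active labels of a phase satisfy $\sum\epsilon_j^2\le2\mathcal I$, so $\operatorname{tr}(I-B)\le\delta_0b$.

*Step 3: Keep the posterior isotropic.* Condition on $\mathcal H,g,U,a^\star$. Every design choice is a function of earlier observations. By (20), the observations therefore add precision $\nu(I-B)$ to the Gaussian law of $e$.

At the end of the phase, generate one more observation, $\sqrt\nu B^{1/2}e+N(0,I)$. The posterior precision of $e$ becomes $((1-\nu)^{-1}+\nu)I$. This continues the induction and multiplies $\sigma^{-2}$ by a factor between 1 and $\exp(3\nu)$. Throughout the experiment,
$$T^{-1/25}\le\sigma\le T^{-1/50}.\tag{21}$$

*Step 4: Show that the planted executor stays hidden.* Let $\hat a$ be the index chosen on the largest total mass of active nodes in the phase. With $B$ at its final value, define
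$$\mathcal L=\{\hat a\}\cup\{a:(Uv_a)^\top(I-B)Uv_a>1/64\}.$$
Lemma A.3 gives $|\mathcal L|\le b$.

By the Chernoff and Markov bounds, $b/25\le\|g\|^2\le4b$ with probability at least $2/5$. Condition on such a value of $\|g\|$ and on $\mathcal H,U,e$. Compare the law of the observations $O_j$ under $a^\star=a$ with the reference law in which $\sqrt\nu g$ is deleted from $s_j$. By the chain rule and (20), the relative entropy is
$$\tfrac12\nu^2\|g\|^2\,\mathbb E\big[(Uv_a)^\top(I-B)Uv_a\big]\le2\nu^2b=h/8.$$

Under the reference law, a uniform independent index belongs to $\mathcal L$ with probability at most $\exp(-h)$. The Donsker–Varadhan inequality, applied to $h\mathbf 1\{a^\star\in\mathcal L\}$, bounds the conditional probability of $a^\star\in\mathcal L$ by
$$\frac18+\frac{\log(2-\exp(-h))}{h}\le\frac18+\log_2\frac32<\frac34.$$
The middle ratio decreases in $h$ because its numerator is concave and vanishes at zero. Removing the conditioning gives $\Pr(a^\star\notin\mathcal L)\ge1/10$.

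*Step 5: Bound the regret of a phase.* Let $\mathcal F_t$ be generated by $\mathcal H,g,U,a^\star$ and the observations before query $t$. The martingale $\bar e_t=\mathbb E[e\mid\mathcal F_t]$ starts at zero. Before the extra observation of Step 3, its final value satisfies
$$\mathbb E\|\bar e\|^2=(1-\nu)b-\mathbb E\operatorname{tr}\big((1-\nu)^{-1}I+\nu(I-B)\big)^{-1}\le\nu\delta_0b.$$
By Doob's inequality and Step 4, with probability at least $1/20$ we have both
$$a^\star\notin\mathcal L\qquad\text{and}\qquad\max_t\|\bar e_t\|^2\le20\nu\delta_0b,$$
together with $\|g\|^2\ge b/25$. Indeed, the bound $1/10$ in Step 4 was obtained within that range of $\|g\|$.

On this event, $\|(I-B)Uv_{a^\star}\|\le1/8$ throughout the phase. For $a\ne a^\star$, item 2 of Lemma A.3 then gives
$$(Uv_{a^\star}-Uv_a)^\top BUv_{a^\star}\ge\tfrac12-\tfrac28=\tfrac14.$$
Hence, at every active node,
$$\mathbb E[s_j(a^\star)-s_j(a)\mid\mathcal F_t]\ge\chi\epsilon_j\sqrt{\nu b}\Big(\frac1{20}-2\sqrt{20\delta_0}\Big)\gtrsim\epsilon_j,$$
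where we used $\chi^2\nu b=\delta_0/32$.

Since $\hat a\ne a^\star$, at least half of the active mass uses other executors. On this event, the conditional expected regrets of the active queries therefore sum to at least a constant times
$$\sum_{j\text{ active}}w_j\epsilon_j+\sum_{j\text{ active, verified}}c_j.\tag{22}$$
If the entire phase is active, the first sum is at least $k\mathcal I$. Otherwise the verified active nodes have $\sum\epsilon_j^2\ge\mathcal I$. Since $k\epsilon_j^2\le2(c_j+w_j\epsilon_j)$, (22) is then at least $k\mathcal I/2$.

Conditional expected regrets are always nonnegative. The total regret $\mathcal R'$ on active queries thus satisfies
$$\mathbb E\mathcal R'\gtrsim kJ\mathcal I.\tag{23}$$

*Step 6: Obtain an admissible environment.* Keep the same construction and the same formulas for the observations and for $\bar\vartheta$, with three changes.

- If the blocks of $\theta^\star$ have joint norm above $1/2$, replace them by zero and make every query neutral.
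- If $\|\vartheta-\bar\vartheta\|>1/2$ at the start of a phase, make all remaining queries neutral.
- Give the policy the label $\mathbf 1\{\Phi(-\zeta_j)<\bar y_j(a^j)\}$, where $\Phi$ is the standard normal distribution function.

By (21), $\|x_j(a)\|\le T^{-1/10+1/25}\le1/16$. In active queries $\|\bar\vartheta\|\le1$. So the parameter and all features have norm at most 1, and all qualities lie in $[0,1]$. Each label is conditionally Bernoulli with exactly the required mean. Assumption 3.1 holds.

Couple the two experiments using the same random variables. By Markov's inequality and (21), one of the first two conditions occurs in the Gaussian experiment with probability at most $4d(J+1)T^{-1/25}$. The two label rules disagree at a node with conditional probability at most
$$\big|\Phi(s_j)-\tfrac12-s_j/\sqrt{2\pi}\big|\le|s_j|^3\le\epsilon_j^3\|\xi\|^3.$$
Over all active labels, these probabilities sum in expectation to $O(J\mathcal Id^{3/2}T^{-1/10})$. The experiments therefore differ with probability at most $T^{-1/30}$.

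Since $c_j\le k\epsilon_j^2$, each phase contributes at most $4k\mathcal I\|\xi\|+2k\mathcal I$ to $\mathcal R'$. Thus $(\mathbb E\mathcal R'^2)^{1/2}\le6\sqrt d\,kJ\mathcal I$. By Cauchy–Schwarz, (19) and (23),
$$\mathbb E\mathcal R_T\ge\mathbb E\mathcal R'-6\sqrt d\,T^{-1/60}kJ\mathcal I\gtrsim\mathcal B_T.$$
This expectation averages over $\theta^\star$, so some fixed $\theta^\star$ attains the bound. ∎

**Proof of Corollary 3.4.** Run PAVE with $\delta=T^{-2}$, so that $\ell=O(\log T)$. Its regret never exceeds $T(2+n_{\max}T^{1/4})$, so the failure event contributes $O(1)$ in expectation.

We have $M_T\le n_{\max}^2T^{1/4}$, $Q_T\ge T/n_{\max}$ and $D=O(d^2\log T)$. For large $C$, the third term of Theorem 3.2 is therefore dominated by the second. This gives
$$\mathbb E\mathcal R_T=O\big(\sqrt{\kappa/\underline\kappa}\,\mathcal B_T\big).$$
For $K\le e^d$, we have $\kappa^2/\underline\kappa^2=O\big(\log(2K)/\log(eK/\rho)\big)$. This ratio is $O(\log\rho)$ in general, and $O(1)$ if $K$ is bounded or $K\ge d^2$. Theorem 3.3 supplies the lower bound. ∎

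**Theory–practice scope.** The upper bound concerns PAVE, which changes JOVE's estimator and randomizes its decisions. Its computation per query grows with the stored history, and we have not optimized constants or run experiments. The lower bound uses adaptive features, which the original regret theorem permits, and independent queries may allow smaller regret. As in that theorem, the benchmark shares the policy's resource estimates and prices, so errors in those estimates are outside the analysis.
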